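\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\begin{frontmatter}
\title{Pinning Markovian switching networks without a Lipschitz condition: explicit switching rates and matching worst-case examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how fast the couplings and controllers of a network must switch for pinning control to succeed when only the averaged network is stabilizing. The nodes satisfy the QUAD condition and need not be Lipschitz. For an inner coupling matrix that is symmetric positive semidefinite in the QUAD metric, one explicit inequality gives exponential stability in mean square and almost surely. It contains neither the number nor the dimension of the nodes. For large coupling strength $\kappa$, it shows that a switching rate of order $\kappa$ suffices on directed graphs, and one of order $\sqrt\kappa$ on balanced graphs. Both orders are optimal in the worst case over the QUAD class. The first is needed, even for almost sure stability, by a network with two nodes and three modes. The second is needed in mean square by every balanced family containing a graph that is not fully pinned, if the chain may depend on $\kappa$ and speed is measured by the mixing time of the coupling matrix. For an arbitrary inner coupling matrix, we prove that uniform exponential stability in mean square under all sufficiently fast switching is equivalent to uniform exponential stability of the averaged network.
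\end{abstract}
\end{frontmatter}

\section{Introduction}

Pinning control steers a network of identical dynamical systems to a prescribed trajectory by feeding back the error at a few nodes \cite{WC,CLL}. On a fixed graph, the standard theory needs only a one-sided bound on the node dynamics, the QUAD condition. This condition admits nonlinearities of superlinear growth. It also admits a singular inner coupling matrix $\Gamma$, that is, coupling through only some of the state components.

When the graph switches, stronger assumptions are usually made. For deterministic switching, \cite{Yang} treated non-expansive or Lipschitz nodes with $\Gamma=I$. In \cite{Qin}, the nodes are either linear with partial-state coupling, or Lipschitz with positive definite $\Gamma$. A recent controller design for disconnected graphs is given in \cite{Xu}. For fast switching, \cite{SBR} deduced local synchronization from that of the averaged network. Global results for randomly blinking networks were obtained in \cite{BBH,HBB,JB}, with switching times that depend on bounds for the node vector field or its derivatives. Lyapunov exponents under fast Markovian switching were analysed in \cite{BS,MS}. At intermediate rates, stability can differ from that of both the frozen and the averaged systems \cite{LMR,JBPB}, so the size of the threshold matters.

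The closest result is the fast switching theorem of Han, Lu, Li and Chen \cite[Theorem 3]{HLLC}. It asserts almost sure stability when the nodes are both QUAD and globally Lipschitz, the averaged network satisfies a diagonal Lyapunov inequality, and the Markov chain switches fast enough. The required rate grows with the Lipschitz constant and with the number and dimension of the nodes. For singular $\Gamma$ it is in general of order $\kappa^2/\beta$, where $\kappa$ is the coupling strength and $\beta$ is the margin in the QUAD condition.

We remove the Lipschitz condition and find the worst-case order of the rate. Let $G$ be the matrix in the QUAD condition. When $G\Gamma$ is symmetric positive semidefinite, Theorem \ref{main} gives an explicit condition for exponential stability which is uniform over the QUAD class and does not contain $\beta$. If the averaged graph is pinned and $\kappa$ is large, it yields the rate $O(\kappa)$ in general and $O(\sqrt\kappa)$ on balanced graphs. Theorems \ref{dir} and \ref{bal} show that neither order can be lowered in a result of this generality. Theorem \ref{avg} allows any $\Gamma$ and replaces the Lyapunov inequality of \cite{HLLC} by a necessary and sufficient condition. We know of no earlier threshold that is uniform over the QUAD class for non-scalar $\Gamma$.

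The usual averaging argument \cite{Kha} freezes the state while the switching signal mixes. This is impossible here, since a QUAD node may move arbitrarily fast. Instead, we predict the state by an auxiliary flow which does not see the switching. The QUAD condition bounds the prediction error by the coupling input alone. Comparing a damped flow with an undamped one is a device of Haraux \cite{Har}, used for intermittent linear damping in \cite{HST}. The loss of damping at high gain, which underlies our examples, is known for persistently excited gradient flows \cite{CMP}. Our step is to use the comparison flow as a nonlinear predictor and to condition on the past.

Section 2 sets up the model. Section 3 proves the explicit condition. Section 4 derives the switching rates, proves the averaging theorem and treats mobile agents. Section 5 contains the two examples, and Section 6 concludes.

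\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $A^s=(A+A^\top)/2$. The largest eigenvalue of a matrix with real spectrum is $\lambda_M(\cdot)$. Symmetric matrices are ordered as quadratic forms.

The network is that of \cite{HLLC}:
\begin{equation}\label{sys}
\dot x^i=f(x^i,t)+\kappa\sum_{j=1}^m l_{ij}(\sigma_t)\Gamma x^j+\kappa\epsilon c_i(\sigma_t)\Gamma\,(s(t)-x^i),\qquad i=1,\dots,m .
\end{equation}
Here $x^i\in\R^n$, $\kappa,\epsilon>0$, $\Gamma\ne0$, and the target satisfies $\dot s=f(s,t)$. For each mode $k\in\mathbb S=\{1,\dots,N\}$, the matrix $L(k)=[l_{ij}(k)]$ has nonnegative off-diagonal entries and zero row sums, and $C(k)=\diag\{c_i(k)\}$ with $c_i(k)\in\{0,1\}$. Different modes may carry the same matrices. The function $f$, the target and the initial state are deterministic.

Put $A(k)=[a_{ij}(k)]=L(k)-\epsilon C(k)$ and $y^i=x^i-s$. The stacked error satisfies
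\begin{equation}\label{err}
\dot y=F(y,t)+\kappa\,(A(\sigma_t)\otimes\Gamma)\,y,\qquad F^i(y,t)=f(s(t)+y^i,t)-f(s(t),t).
\end{equation}

The signal $\sigma_t$ is right-continuous, has finitely many jumps in bounded time, and is adapted to a filtration $\F_t$. The main case is a Markov chain with generator $\nu Q$, where $Q=[q_{kl}]$ is irreducible and $\nu>0$ is the \emph{switching rate}. Then $\pi$ denotes the invariant distribution and $\bar A=\sum_k\pi_kA(k)$. We use two standard facts on M-matrices \cite{BP}. The matrix $\bar A$ is Hurwitz exactly when, in the union of the graphs, every node can be reached from a node that is pinned in some mode. In that case $\{P\bar A\}^s<0$ for some positive diagonal $P$.

\begin{definition}
Let $G>0$ and $\alpha,\beta>0$. A continuous function $f$ belongs to $QUAD(G,\alpha\Gamma,\beta)$ if, for all $\xi,\zeta\in\R^n$ and $t\ge0$,
\[
(\xi-\zeta)^\top G\,[f(\xi,t)-f(\zeta,t)-\alpha\Gamma(\xi-\zeta)]\le-\beta\|\xi-\zeta\|^2 .
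\]
\end{definition}

For example, the FitzHugh--Nagumo field $f(x)=(x_1-x_1^3/3-x_2,\ \eta(x_1-\beta x_2))$ with $\eta>0$ is not globally Lipschitz. It is QUAD with $G=\diag\{1,1/\eta\}$, $\Gamma=\diag\{1,0\}$ and $\alpha=1+\beta$.

\begin{definition}
For $P=\diag\{p_1,\dots,p_m\}>0$, the degree and the imbalance of the network are
\begin{equation}\label{dr}
d=\max_{i,k}|a_{ii}(k)|,\qquad r=\frac12\max\Big\{0,\ \max_{j,k}\frac1{p_j}\sum_ip_ia_{ij}(k)\Big\}.
\end{equation}
The network is balanced if $r=0$ for some $P$.
\end{definition}

Undirected graphs, and directed graphs with equal incoming and outgoing weight at every node, are balanced with $P=I$, whichever nodes are pinned.

The first lemma is the classical comparison estimate for one-sided Lipschitz fields.

\begin{lemma}\label{comp}
Suppose $(\xi-\zeta)^\top[g(\xi,t)-g(\zeta,t)]\le\ell\|\xi-\zeta\|^2$ for all $\xi,\zeta,t$, where $\ell\ge0$. If $\dot\xi=g(\xi,t)+h(t)$ and $\dot\zeta=g(\zeta,t)$, then for $t\ge t_0$
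\[
\|\xi(t)-\zeta(t)\|\le e^{\ell(t-t_0)}\|\xi(t_0)-\zeta(t_0)\|+\int_{t_0}^te^{\ell(t-t')}\|h(t')\|\,dt' .
\]
\end{lemma}
{\em Proof.} For $\eta>0$, the function $w=(\|\xi-\zeta\|^2+\eta)^{1/2}$ satisfies $\dot w\le\ell w+\|h\|$. Integrate and let $\eta\to0$.\hfill$\square$

\medskip
Together with Peano's theorem, this shows that the equations below have unique forward solutions, defined for all later times and continuous in the initial data. In particular, $y(t)$ is $\F_t$-measurable.

\begin{lemma}\label{graph}
Let $\hat A=P^{1/2}A(k)P^{-1/2}$ and $B=rI-\hat A$. Then $\|\hat A+dI\|\le d+r$, and for all $u\in\R^m$
\begin{equation}\label{sector}
\|Bu\|^2\le2(d+r)\,u^\top Bu,\qquad 0\le u^\top Bu\le2(d+r)\|u\|^2 .
\end{equation}
If $r=0$ and a nonnegative combination $A'$ of the $A(k)$ is nonsingular, then $\{PA'\}^s<0$.
\end{lemma}
{\em Proof.} The matrix $W=A(k)+dI$ is nonnegative, its row sums are at most $d$, and $\sum_ip_iw_{ij}\le(d+2r)p_j$. By the Cauchy--Schwarz inequality,
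\[
\sum_ip_i(Wz)_i^2\le d\sum_{i,j}p_iw_{ij}z_j^2\le d(d+2r)\sum_jp_jz_j^2 .
\]
Hence $\|\hat A+dI\|\le d+r$, which says that $\|Bu-(d+r)u\|^2\le(d+r)^2\|u\|^2$. Expanding gives the first inequality in (\ref{sector}). The others follow from $B=(d+r)I-(\hat A+dI)$.

If $r=0$, then (\ref{sector}) shows that $z^\top PA(k)z\le0$, with equality only if $A(k)z=0$. Thus $z^\top PA'z\le0$, with equality only if $A'z=0$.\hfill$\square$

\section{Pinning time-varying networks of QUAD nodes}

The Markov property is not needed in this section.

\begin{theorem}\label{main}
Suppose $f\in QUAD(G,\alpha\Gamma,\beta)$ and $G\Gamma$ is symmetric positive semidefinite. Put $\gamma=\lambda_M(\Gamma)$ and $b=\beta/\lambda_M(G)$. Let $P$ be positive diagonal, with $d,r$ as in (\ref{dr}). Suppose that $\tau\ge0$ and $\lambda>0$ satisfy
\begin{equation}\label{mix}
\E\big[\{PA(\sigma_{t+\tau})\}^s\,\big|\,\F_t\big]\le-\lambda P\qquad\text{for all }t\ge0
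\end{equation}
and
\begin{equation}\label{cond}
\kappa(\lambda+r)>(\alpha+\kappa r)\,\big[1+4\gamma\kappa\tau(d+r)\big]^2 .
\end{equation}
Then $V(t)=y(t)^\top(P\otimes G)y(t)$ satisfies
\begin{equation}\label{concl}
\E\Big[\sup_{t\ge0}e^{2bt}V(t)\Big]\le M\,V(0),
\end{equation}
where $M$ depends only on $\alpha,\gamma,\kappa,\lambda,\tau,d,r$. In particular, (\ref{sys}) is exponentially stable at $s(t)$, both in mean square and almost surely.
\end{theorem}

For a Markov chain, (\ref{mix}) consists of the linear matrix inequalities $\sum_l(e^{\tau\nu Q})_{kl}\{PA(l)\}^s\le-\lambda P$, $k\in\mathbb S$. We call $\tau$ a \emph{mixing time of the coupling matrix}.

\medskip\noindent
{\em Proof.} Set
\[
a=\alpha+\kappa r,\qquad \mu=\kappa(\lambda+r),\qquad D=2\kappa(d+r),\qquad
B_t=\kappa\big(rI-P^{1/2}A(\sigma_t)P^{-1/2}\big)\otimes I_n .
\]
By Lemma \ref{graph} and (\ref{mix}),
\begin{equation}\label{B}
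\|B_tu\|^2\le D\,u^\top B_tu,\qquad 0\le B_t^s\le DI,\qquad \E[B_{t+\tau}^s\,|\,\F_t]\ge\mu I .
\end{equation}
Condition (\ref{cond}) reads $\sqrt\mu>\sqrt a\,(1+2\gamma\tau D)$. In particular, $0<a<\mu\le D$.

The matrix $\hat\Gamma=G^{1/2}\Gamma G^{-1/2}=G^{-1/2}(G\Gamma)G^{-1/2}$ is symmetric positive semidefinite with norm $\gamma$. Put
\[
R=I_m\otimes\hat\Gamma^{1/2},\qquad \xi=e^{bt}(P^{1/2}\otimes G^{1/2})\,y,\qquad u=R\xi .
\]
Then $\|\xi\|^2=e^{2bt}V$, and (\ref{err}) becomes
\begin{equation}\label{xi}
\dot\xi=g(\xi,t)+R\,(aI-B_t)\,u,
\end{equation}
where $g(\xi,t)=b\xi+e^{bt}(P^{1/2}\otimes G^{1/2})[F(y,t)-\alpha(I_m\otimes\Gamma)y]$. The field $g$ is deterministic and $g(0,t)=0$. Summing the QUAD inequalities of the nodes with weights $p_i$, and using $bG\le\beta I$, shows that $g$ satisfies the hypothesis of Lemma \ref{comp} with $\ell=0$. Therefore
\begin{equation}\label{energy}
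\frac{d}{dt}\|\xi\|^2\le2a\|u\|^2-2u^\top B_tu .
\end{equation}
Writing $\xi_0=\|\xi(0)\|$, we get the pathwise bound $\|\xi(t)\|\le e^{a\gamma t}\xi_0$.

\emph{Step 1: the size of the input.} Fix $T>\tau$. For a process $w$, define
\[
\|w\|_T^2=\E\int_0^T\|w\|^2dt,\qquad [w]_T^2=\E\int_0^Tw^\top B_tw\,dt .
\]
By (\ref{B}), $[\,\cdot\,]_T$ is a seminorm and $[w]_T\le\sqrt D\,\|w\|_T$. Put $X=\sqrt a\,\|u\|_T+\xi_0$, which is finite. Integrating (\ref{energy}) gives $[u]_T^2\le a\|u\|_T^2+\xi_0^2/2\le X^2$. Using (\ref{B}) and $a\le D$, we obtain
\begin{equation}\label{input}
\|(aI-B_t)u\|_T^2\le a^2\|u\|_T^2+(D-2a)[u]_T^2\le\big(a+\max\{D-2a,0\}\big)X^2\le DX^2 .
\end{equation}

\emph{Step 2: the predictor.} For $t\ge\tau$, start the equation $\dot z=g(z,\cdot)$ from $\xi(t-\tau)$ at time $t-\tau$. Let $\zeta(t)$ be the value of its solution at time $t$, and put $v(t)=R\zeta(t)$. For $t<\tau$, put $v(t)=0$. For $t\ge\tau$, the vector $v(t)$ is bounded and $\F_{t-\tau}$-measurable. The last inequality in (\ref{B}) therefore gives
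\begin{equation}\label{obs}
[v]_T\ge\sqrt\mu\,\|v\|_T .
\end{equation}
By Lemma \ref{comp}, (\ref{xi}) and $\|R\|^2=\gamma$,
\[
\|u(t)-v(t)\|\le\gamma\int_{t-\tau}^t\|(aI-B_{t'})u(t')\|\,dt',\qquad t\ge\tau .
\]
The Cauchy--Schwarz inequality, Fubini's theorem and (\ref{input}) give $\E\int_\tau^T\|u-v\|^2dt\le\gamma^2\tau^2DX^2$. Also $\int_0^\tau\|u\|^2dt\le M_0^2\xi_0^2$, where $M_0=\sqrt{\gamma\tau}\,e^{a\gamma\tau}$. Hence
\begin{equation}\label{pred}
\|u-v\|_T\le\gamma\tau\sqrt D\,X+M_0\xi_0 .
\end{equation}

\emph{Step 3: closing the estimate.} By (\ref{obs}), the triangle inequalities and (\ref{pred}),
\begin{align*}
\sqrt\mu\,\|u\|_T&\le[v]_T+\sqrt\mu\,\|u-v\|_T\le[u]_T+2\sqrt D\,\|u-v\|_T\\
&\le(1+2\gamma\tau D)X+2\sqrt D\,M_0\xi_0 .
\end{align*}
Substituting the definition of $X$ yields
\[
\|u\|_T\le\frac{1+2\gamma\tau D+2\sqrt D\,M_0}{\sqrt\mu-\sqrt a\,(1+2\gamma\tau D)}\;\xi_0 .
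\]
The denominator is positive, and the bound does not depend on $T$. By (\ref{energy}), $\sup_t\|\xi(t)\|^2\le\xi_0^2+2a\int_0^\infty\|u\|^2dt$. Taking expectations proves (\ref{concl}).\hfill$\square$

\begin{remark}\rm
For singular $\Gamma$ with $G\Gamma$ symmetric positive semidefinite, Theorem \ref{main} also contains the general criterion \cite[Theorem 1]{HLLC}. That criterion asks for positive diagonal $P_k$ with
\[
\{P_k(\alpha I+\kappa A(k))\otimes G\Gamma\}^s+\sum_lq_{kl}P_l\otimes G\le0,\qquad k\in\mathbb S .
\]
Testing on $z\otimes e$ with $\Gamma e=0$, $e\ne0$, gives $\sum_lq_{kl}z^\top P_lz\le0$ for all $k$. By irreducibility, all $P_k$ equal one matrix $P$. Then (\ref{mix}) holds with $\tau=0$ and $\lambda=\alpha/\kappa$, so every frozen graph must be pinned. Condition (\ref{cond}) holds after lowering $\alpha$ slightly, which is possible at the cost of halving $\beta$.
\end{remark}

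\begin{remark}\rm
The conditional expectation in (\ref{mix}) cannot be replaced by a time average. Here and below, let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. Take one planar node with $\Gamma=\diag\{1,0\}$, pinned on alternate intervals of length $\delta$. Let $f(x,t)=(\alpha\Gamma-\beta I+\omega(t)J)x$, where $\omega$ has a narrow continuous bump of area $\pi/2$ at each switching instant. As the bumps narrow, one Floquet multiplier tends to $-e^{(\alpha-2\beta)\delta}$. So if $\alpha>2\beta$, then for every $\kappa$ and $\delta$ some QUAD node is not pinned.
\end{remark}

\section{Pinning under fast switching}

We first turn (\ref{cond}) into switching rates.

\begin{corollary}\label{rates}
Suppose $G\Gamma$ is symmetric positive semidefinite, $\sigma_t$ has generator $\nu Q$, and $\bar A$ is Hurwitz. There is a constant $M_1$, depending only on $Q$ and the $A(k)$, with the following property. If $\kappa\ge M_1\alpha$, then (\ref{concl}) holds, for a suitable $P$ and every $f\in QUAD(G,\alpha\Gamma,\beta)$, in each of these cases:
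\begin{enumerate}
\item[(i)] $\nu\ge M_1\gamma\kappa$;
\item[(ii)] the network is balanced and $\nu\ge M_1\gamma\sqrt{\alpha\kappa}$;
\item[(iii)] the network is balanced, $A(k)+\sum_{l\ne k}q_{kl}A(l)$ is Hurwitz for every $k$, and $\nu\ge M_1\gamma\alpha$.
\end{enumerate}
\end{corollary}
{\em Proof.} Choose $P$ and $\lambda>0$ with $\{P\bar A\}^s\le-2\lambda P$. In the balanced case, Lemma \ref{graph} allows a $P$ with $r=0$. The rows of $e^{tQ}$ converge to $\pi$, so (\ref{mix}) holds with $\tau=\tau_0/\nu$ for some $\tau_0$ independent of $\nu$. For $\kappa\lambda>\alpha$, condition (\ref{cond}) becomes
\[
\nu>\frac{4\gamma\kappa\tau_0(d+r)}{\sqrt{\kappa(\lambda+r)/(\alpha+\kappa r)}-1}.
\]
Let $\kappa\lambda\ge4\alpha$. The denominator is at least $\sqrt{(\lambda+r)/(\lambda/4+r)}-1>0$, which gives (i). If $r=0$, it is at least $\frac12\sqrt{\kappa\lambda/\alpha}$, so $\nu>8\gamma\tau_0d\sqrt{\alpha\kappa/\lambda}$ suffices. This gives (ii).

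For (iii), take $\tau=1/\max\{\nu,\gamma\kappa\}$. Since $\nu\tau\le1$, there is $c>0$, depending only on $Q$, such that $(e^{\nu\tau Q})_{kl}\ge c\nu\tau$ whenever $l=k$ or $q_{kl}>0$. By Lemma \ref{graph}, (\ref{mix}) then holds with $\lambda=c'\nu\tau$, where $c'>0$ depends only on $Q$ and the $A(k)$. Now $\kappa\lambda=c'\min\{\kappa,\nu/\gamma\}$ and $\gamma\kappa\tau\le1$. So (\ref{cond}) follows from $c'\min\{\kappa,\nu/\gamma\}>\alpha(1+4d)^2$.\hfill$\square$

\medskip
Next we drop all assumptions on $\Gamma$. The averaged network is
\begin{equation}\label{av}
\dot{\bar y}=F(\bar y,t)+\kappa(\bar A\otimes\Gamma)\bar y .
\end{equation}

\begin{theorem}\label{avg}
Let $\Gamma$ be arbitrary, let $f\in QUAD(G,\alpha\Gamma,\beta)$, and let $\sigma_t$ have generator $\nu Q$. The following are equivalent.
\begin{enumerate}
\item[(a)] There are $M,\delta>0$ such that $\|\bar y(t)\|\le Me^{-\delta(t-t_0)}\|\bar y(t_0)\|$ for all $t\ge t_0\ge0$ and all initial states at $t_0$.
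\item[(b)] There are $M',\delta',\nu_0>0$ such that $\E\|y(t)\|^2\le M'e^{-2\delta'(t-t_0)}\|y(t_0)\|^2$ for all $\nu\ge\nu_0$, all $t\ge t_0\ge0$, and all initial states and modes at $t_0$.
\end{enumerate}
If (a) holds, every $\delta'\in(0,\delta)$ is admissible, and $\nu_0$ depends on $f$ only through $G,\alpha,M,\delta$. Moreover, for $\nu\ge\nu_0$, $y(t)\to0$ exponentially with probability one.
\end{theorem}
{\em Proof.} After the change of variables $x\mapsto G^{1/2}x$ we may assume $G=I$. Put
\[
h=\kappa\max_k\|A(k)\otimes\Gamma\|,\qquad \ell=\alpha\|\Gamma\|+h,\qquad H(k)=\kappa(A(k)-\bar A)\otimes\Gamma .
\]
Then $\|H(k)\|\le2h$, and the right-hand sides of (\ref{err}) and (\ref{av}) satisfy the hypothesis of Lemma \ref{comp} with this $\ell$. Let $y$ and $\bar y$ start from $y_0$ at time $t_0$. Both are bounded in norm by $Y(t)=e^{\ell(t-t_0)}\|y_0\|$. Their difference $w=y-\bar y$ satisfies
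\begin{equation}\label{diff}
\frac{d}{dt}\|w\|^2\le2\ell\|w\|^2+2w^\top H(\sigma_t)\bar y .
\end{equation}

Let $\tau=\nu^{-1/2}$ and $\eta=\max_k\|\sum_l(e^{\tau\nu Q})_{kl}H(l)\|$. Both tend to zero as $\nu\to\infty$. For $t\ge t_0+\tau$, let $z(t)$ be the value at $t$ of the solution of (\ref{av}) started from $y(t-\tau)$ at time $t-\tau$. For $t<t_0+\tau$, let $z(t)=\bar y(t)$. In both cases Lemma \ref{comp} gives
\[
\|z(t)\|\le Y(t),\qquad \|y(t)-z(t)\|\le2h\tau Y(t).
\]
The vector $z(t)-\bar y(t)$ is either zero or $\F_{t-\tau}$-measurable, and $\bar y$ is deterministic. Splitting $w=(y-z)+(z-\bar y)$, we obtain
\[
\E\big[w^\top H(\sigma_t)\bar y\big]\le(4h^2\tau+2\eta)\,Y(t)^2 .
\]
With (\ref{diff}), this yields
\begin{equation}\label{close}
\E\|y(t)-\bar y(t)\|^2\le(8h^2\tau+4\eta)\,(t-t_0)\,e^{2\ell(t-t_0)}\|y_0\|^2 .
\end{equation}

If (b) holds, letting $\nu\to\infty$ in (\ref{close}) gives (a). Conversely, assume (a), and choose $T>0$ with $Me^{-\delta T}\le\frac12e^{-\delta'T}$. Choose $\nu_0$ so that, for $\nu\ge\nu_0$, the right-hand side of (\ref{close}) at $t=t_0+T$ is at most $\frac14e^{-2\delta'T}\|y_0\|^2$. Minkowski's inequality gives
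\[
\E\|y(t_0+T)\|^2\le e^{-2\delta'T}\|y_0\|^2
\]
for every initial time, state and mode. Iterating by the Markov property, and using the growth bound $e^{\ell T}$ between consecutive times, proves (b). Finally, $\sum_je^{\delta'jT}\|y(t_0+jT)\|^2$ has finite expectation. It is therefore finite almost surely, which gives the last claim.\hfill$\square$

\begin{remark}\rm
The hypotheses of \cite[Theorem 3]{HLLC} imply $\lambda_M(\{P(\alpha I+\kappa\bar A)\otimes G\Gamma\}^s)<\beta\min_ip_i$. Then $\bar y^\top(P\otimes G)\bar y$ decays exponentially along (\ref{av}), so (a) holds. Thus Theorem \ref{avg} assumes less about the nodes and the averaged network, and its conclusion is stronger.
\end{remark}

\begin{remark}\rm
In \cite{HLLC}, speed is measured by the least exit rate of the chain. This has to be understood as accelerating a fixed chain, because large exit rates alone do not suffice. Take $m=2$, $n=1$, $\Gamma=\epsilon=1$ and $f(x)=x$. Let mode 1 only pin node 1, let mode 2 only link the two nodes in both directions, and let both exit rates be one. For positive initial errors, $y^2(t)\ge2^{-k(t)}e^ty^2(0)$, where $k(t)\sim t/2$ counts the visits to mode 2. The network diverges almost surely for every $\kappa$, although its average is stable for large $\kappa$. Splitting each mode into two rapidly exchanging copies makes the exit rates arbitrarily large and leaves the law of $y$ unchanged.
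\end{remark}

Theorem \ref{main} applies directly to spatial pinning \cite{Fra,HLLC}, where the graph process need not be Markovian. Suppose $m$ agents move at random. Two agents are linked, with unit weight in both directions, when they are close, and an agent is pinned while it is in a control region. Assume that the links and the pinned set change finitely often in bounded time.

\begin{corollary}
Let $f$ and $\Gamma$ be as in Theorem \ref{main}. Suppose that for every $t$, given $\F_t$, each agent is in the control region at time $t+\tau$ with probability at least $c$. If
\[
\kappa\epsilon c>\alpha\,[1+4\gamma\kappa\tau(m-1+\epsilon)]^2,
\]
then (\ref{concl}) holds with $P=I$.
\end{corollary}
{\em Proof.} Here $r=0$, $d\le m-1+\epsilon$ and $L(k)\le0$, so (\ref{mix}) holds with $\lambda=\epsilon c$.\hfill$\square$

\section{Examples: sharpness of the switching rates}

In both examples $n=2$, $G=I$, $\Gamma=\diag\{1,0\}$ and $s=0$. The nodes are autonomous linear oscillators whose frequency is matched to the switching. The examples therefore concern thresholds valid for the whole QUAD class, not thresholds for one fixed $f$.

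\subsection{Directed graphs: the order $\kappa$}

Take $m=2$, $\epsilon=1$ and
\[
A(1)=\begin{bmatrix}0&0\\1&-1\end{bmatrix},\quad
A(2)=\begin{bmatrix}-1&1\\0&0\end{bmatrix},\quad
A(3)=\begin{bmatrix}-1&0\\0&0\end{bmatrix},\quad
Q=\begin{bmatrix}-1&1&0\\1-\theta&-1&\theta\\1&0&-1\end{bmatrix},
\]
where $0<\theta<1$. The two nodes take turns following each other, and node 1 is pinned from time to time. The matrix $\bar A$ is Hurwitz. Let $f(x)=\nu Jx-\beta x$, which belongs to $QUAD(I,\alpha\Gamma,\beta)$ for every $\alpha>0$.

We use the Kolmogorov--Rogozin inequality \cite{Rog}. For a real random variable $Z$, write $\mathcal C(Z,x)=\sup_a\Prob(|Z-a|\le x)$. There is an absolute constant $M_2$ such that, for independent $Z_j$ and $0<x_0\le x$,
\begin{equation}\label{KR}
\mathcal C\Big(\sum_jZ_j,x\Big)\le M_2\,\frac{x}{x_0}\Big(\sum_j\big[1-\mathcal C(Z_j,x_0)\big]\Big)^{-1/2}.
\end{equation}
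We also need a sublevel estimate.

\begin{lemma}\label{sub}
Let $\Psi$ be $C^1$ on a bounded interval $\mathcal I$, with $|\Psi'(t)|\ge|\cos(t+\vartheta)|\min\{1,|t-t_*|\}$ for some $\vartheta,t_*\in\R$. For all $a\in\R$ and $x>0$, the set $\{t\in\mathcal I:|\Psi(t)-a|\le x\}$ has measure at most $16(1+|\mathcal I|)x^{1/3}$.
\end{lemma}
{\em Proof.} It suffices to prove the bound $16\eta$, where $\eta=x^{1/3}$, when $|\mathcal I|\le1$ and $\eta\le1$. Remove the points within $\eta$ of $t_*$ or of a zero of the cosine. At most one such zero matters, so we remove measure at most $4\eta$ and leave at most three intervals. On each of them $|\Psi'|\ge\eta^2/2$, so each contributes at most $4x/\eta^2=4\eta$.\hfill$\square$

\begin{theorem}\label{dir}
There are absolute constants $\theta,c\in(0,1)$ with the following property. Let $\kappa\ge3\nu$, and let the chain with generator $\nu Q$ start in mode 1. For every $y(0)$ outside a hyperplane, almost surely
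\[
\limsup_{t\to\infty}\frac1t\log\|y(t)\|\ge c\nu-\frac{2\nu^2}{\kappa}-\beta .
\]
In particular, the network is almost surely unstable whenever $2\beta/c<\nu\le c\kappa/4$.
\end{theorem}
{\em Proof.} Multiplying $y$ by $e^{\beta t}$ and rescaling time, we may assume $\beta=0$, $\nu=1$ and $\kappa\ge3$. Define $\rho\in(0,1/2)$ by $\rho+1/\rho=\kappa$. Then $\rho\le2/\kappa$. Along the planar equation
\begin{equation}\label{planar}
\dot z=(J-\kappa\Gamma)z,
\end{equation}
the functionals $\varphi(z)=\rho z_1+z_2$ and $\psi(z)=z_1+\rho z_2$ satisfy $\dot\varphi=-\rho\varphi$ and $\dot\psi=-\psi/\rho$. The difference $z=y^1-y^2$ obeys (\ref{planar}) in both modes 1 and 2. Assume $\varphi_0=\varphi(z(0))\ne0$.

The chain visits each of modes 1 and 2 a geometric number $K$ of times, with jump times $0=t_0<t_1<\dots<t_{2K}=T$. It then spends a time $S$ in mode 3 and returns to mode 1. We call this a cycle. The holding times are independent, exponential with mean one, and independent of $K$.

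\emph{Step 1: modes 1 and 2.} Since $z_1=(\psi-\rho\varphi)/(1-\rho^2)$, on $[0,T]$ we have
\[
\kappa z_1(t)=-\frac{1+\rho^2}{1-\rho^2}\,\varphi_0\,e^{-\rho t}\big(1-\chi e^{-(1/\rho-\rho)t}\big),\qquad \chi=\frac{\psi(z(0))}{\rho\varphi_0}.
\]
This expression does not involve the jump times. If $\chi\le0$, the last factor is at least one. Otherwise it equals $1-e^{-(1/\rho-\rho)(t-t_*)}$ for some $t_*$, and $1/\rho-\rho>1$. In either case, for some $t_*\in\R$,
\[
|\kappa z_1(t)|\ge\tfrac12|\varphi_0|e^{-\rho T}\min\{1,|t-t_*|\},\qquad 0\le t\le T .
\]
Hence Lemma \ref{sub} applies on $[0,T]$ to
\[
\Psi(t)=\frac{2e^{\rho T}}{|\varphi_0|}\int_0^t\kappa z_1(t')\cos t'\,dt' .
\]

Node 2 obeys $\dot y^2=Jy^2+\kappa\Gamma z$ in mode 1 and $\dot y^2=Jy^2$ in mode 2. So the first coordinate of $e^{-TJ}y^2(T)$ is
\[
y^2_1(0)+\sum_{j=0}^{K-1}\int_{t_{2j}}^{t_{2j+1}}\kappa z_1(t)\cos t\,dt .
\]
Condition on $K$ and on the even times $t_{2j}$. The odd times $t_{2j+1}$ are then independent and uniform on $(t_{2j},t_{2j+2})$, and
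\[
Z:=\frac{2e^{\rho T}\|y^2(T)\|}{|\varphi_0|}\ge\Big|\sum_{j=0}^{K-1}\Psi(t_{2j+1})-a\Big|,
\]
where $a$ is fixed by the conditioning. Applying Lemma \ref{sub} to $t_1$ alone, and using $\E[1/t_2]=1$, gives
\begin{equation}\label{small}
\Prob(Z\le x)\le16x^{1/3}\,\E\big[(1+t_2)/t_2\big]=32x^{1/3}.
\end{equation}
Let $K'$ be the number of $j<K$ with $t_{2j+2}-t_{2j}\ge1$, and let $x_0=64^{-3}$. For each such $j$, Lemma \ref{sub} gives $\mathcal C(\Psi(t_{2j+1}),x_0)\le1/2$ under the conditioning. By (\ref{KR}),
\begin{equation}\label{spread}
\Prob(Z\le x)\le\E\min\big\{1,\ M_2\max\{1,x/x_0\}\sqrt{2/K'}\big\}.
\end{equation}
As $\theta\to0$, $K'\to\infty$ in probability. The bounds (\ref{small}) and (\ref{spread}) do not depend on $\kappa$ or $y(0)$. By dominated convergence,
\begin{equation}\label{neg}
\E Z^{-1/6}=\frac16\int_0^\infty\Prob(Z\le x)\,x^{-7/6}dx\longrightarrow0\qquad(\theta\to0),
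\end{equation}
uniformly in $\kappa$ and $y(0)$.

\emph{Step 2: mode 3.} Now $y^1$ obeys (\ref{planar}) and $y^2$ rotates freely, so
\[
e^{\rho S}\varphi(z(T+S))=\varphi(y^1(T))-e^{\rho S}\varphi\big(e^{SJ}y^2(T)\big).
\]
The derivative of the right-hand side in $S$ has modulus $(1+\rho^2)e^{\rho S}\|y^2(T)\|\,|\cos(S+\vartheta)|$ for some $\F_T$-measurable $\vartheta$. By (\ref{small}), $y^2(T)\ne0$ almost surely. Put $Z'=e^{\rho S}|\varphi(z(T+S))|/\|y^2(T)\|$. Lemma \ref{sub} on the intervals $[j,j+1]$ gives
\[
\Prob(Z'\le x\,|\,\F_T)\le\sum_{j\ge0}32e^{-j}x^{1/3}\le64x^{1/3}.
\]
Thus $\E[(Z')^{-1/6}\,|\,\F_T]$ is bounded by an absolute constant.

\emph{Step 3: iteration.} Let $T_j$ be the end of the $j$th cycle, with $T_0=0$, and put $\Phi_j=e^{\rho T_j}|\varphi(z(T_j))|$. Then $\Phi_1/\Phi_0=ZZ'/2$. By (\ref{neg}) and Step 2, we can fix $\theta<1/3$ so that $\E(\Phi_1/\Phi_0)^{-1/6}\le e^{-2}$ for all $\kappa\ge3$ and all $y(0)$ with $\varphi_0\neq0$. The strong Markov property gives $\E\Phi_j^{-1/6}\le e^{-2j}\Phi_0^{-1/6}$. Hence $\sum_je^j\Phi_j^{-1/6}<\infty$ almost surely, and so $\Phi_j\ge e^{6j}$ for all large $j$.

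By the law of large numbers, $T_j/j\to1+2/\theta$. The growth rate is therefore at least $c-\rho\ge c-2/\kappa$, where $c=6\theta/(2+\theta)<1$. Undoing the scaling proves the theorem.\hfill$\square$

\medskip
For this fixed network and all large $\kappa$, the least rate above which every $f\in QUAD(I,\alpha\Gamma,\beta)$ is pinned thus lies between $c\kappa/4$ and $M_1\kappa$. This holds for almost sure stability and for exponential stability in mean square.

\subsection{Balanced graphs: the order $\sqrt\kappa$}

For a balanced network with $\gamma=1$ and $\kappa\lambda\ge4\alpha$, Theorem \ref{main} gives stability whenever $\tau<\frac1{8d}\sqrt{\lambda/(\alpha\kappa)}$. If one of the graphs is not fully pinned, only the constant in this bound can be improved.

\begin{theorem}\label{bal}
Let $A_1,\dots,A_K$ be matrices of the form $L-\epsilon C$ with $r=0$ for some $P$. Suppose that their sum is Hurwitz, that $A_1$ is singular, and that $\alpha>2\beta$. There are $\lambda,c,\kappa_0>0$ such that for every $\kappa\ge\kappa_0$ one can find
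\begin{itemize}
\item an irreducible finite Markov chain, whose modes carry these matrices, which satisfies (\ref{mix}) with this $\lambda$ and with $\tau=c/\sqrt\kappa$, and
\item a linear autonomous $f\in QUAD(I,\alpha\Gamma,\beta)$,
\end{itemize}
for which $\E\|y(t)\|^2$ is unbounded for some initial condition.
\end{theorem}
{\em Proof.} Choose weights $w_k>0$ with sum one, and $\beta'>\beta$, such that $\eta:=w_1\alpha/2-\beta'>0$. For $0<\delta\le1/\alpha$, put
\[
f(x)=(\alpha\Gamma-\beta I+\omega J)x,\qquad \omega=\sqrt{\alpha^2/4+4\pi^2/\delta^2}.
\]
Then $f\in QUAD(I,\alpha\Gamma,\beta)$ and $\omega\delta\le7$.

The network is linear, so we may conjugate the $A_k$ by $P^{1/2}$. By Lemma \ref{graph}, $I+A_k/d$ is then a contraction. A contraction and its transpose have the same fixed vectors, so $\ker A_k$ and its orthogonal complement are both invariant. On the complement, the eigenvalues of $A_k$ are nonzero and lie in the disc $|z+d|\le d$, so $A_k$ is Hurwitz there. Let $\Pi_k$ be the orthogonal projection onto $\ker A_k$.

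\emph{Step 1: the flow over time $\delta$.} Let $u,v\in\R^m$ collect the first and second coordinates of the vectors $e^{\beta t}y^i$. While $A_k$ is active,
\[
\dot u=(\alpha I+\kappa A_k)u-\omega v,\qquad \dot v=\omega u .
\]
Call the matrix of this system $H_k$. For $u,v\in\ker A_k$, the system is diagonalizable with eigenvalues $\alpha/2\pm2\pi\mathrm{i}/\delta$. There $e^{\delta H_k}$ is multiplication by $e^{\alpha\delta/2}$.

Now take unit initial data in the orthogonal complement. Since $A_k^s\le0$, we have $\|v(t)\|\le e^{\alpha t}\le e$ on $[0,\delta]$. For large $\kappa$, the norm of $e^{t(\alpha I+\kappa A_k)}$ on the complement is $O(e^{-c'\kappa t})$. Here $c'>0$ and the implied constants depend only on the matrices. Variation of constants gives $\|u(t)\|=O(e^{-c'\kappa t}+\omega/\kappa)$. Consequently $\|u(\delta)\|$ and $\|v(\delta)-v(0)\|\le\omega\int_0^\delta\|u\|\,dt$ are both $O(1/(\kappa\delta))$. We have shown that
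\[
\|e^{\delta H_k}-S_k\|\le\frac{M_3}{\kappa\delta},\qquad S_k=\diag\big\{e^{\alpha\delta/2}\Pi_k,\ I+(e^{\alpha\delta/2}-1)\Pi_k\big\},
\]
with $M_3>0$ independent of $\kappa$ and $\delta$.

The symmetric matrix $S=\sum_kw_kS_k$ has $\lambda_M(S)\ge1+w_1\alpha\delta/2$, as one sees by testing on $(0,v)$ with $v\in\ker A_1$. Let $\Phi=\sum_kw_ke^{\delta H_k}$. Along the segment from $S$ to $\Phi$, all eigenvalues stay in the $2m$ discs of radius $M_3/(\kappa\delta)$ centred at the eigenvalues of $S$. By continuity, $\Phi$ has an eigenvalue within $4mM_3/(\kappa\delta)$ of $\lambda_M(S)$. Take
\[
\delta=\sqrt{8mM_3/(\eta\kappa)} .
\]
For large $\kappa$ we have $\alpha\delta\le1$, and the spectral radius of $\Phi$ is at least $1+(\beta'+\eta/2)\delta>e^{\beta'\delta}$.

\emph{Step 2: the chain.} Its modes are the pairs $(k,j)$ with $1\le k\le K$ and $1\le j\le\ell$, where $\ell\ge2$. The mode $(k,j)$ carries $A_k$. For $j<\ell$, it jumps to $(k,j+1)$ at rate $\ell/\delta$. The mode $(k,\ell)$ jumps to $(k',1)$ at rate $w_{k'}\ell/\delta$. Time is thus divided into slots with independent Gamma lengths of mean $\delta$. The slots carry independent labels of law $w$, which are also independent of the lengths.

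By Markov's inequality, the slot in progress at time $t$ ends by $t+2\delta$ with conditional probability at least $1/2$. On that event, the label at $t+2\delta$ has law $w$. All $A_k^s$ are negative semidefinite, and $\sum_kw_kA_k^s\le-2\lambda I$ for some $\lambda>0$ by Lemma \ref{graph}. Hence (\ref{mix}) holds with this $\lambda$ and $\tau=2\delta=c/\sqrt\kappa$, for every $\ell$.

\emph{Step 3: instability.} Start at the beginning of a slot with a label of law $w$, and let $T_j$ be the end of the $j$th slot. Order the coordinates of $y$ as in $(u,v)$. For large $\ell$, independence gives
\[
\E\big[e^{-(\beta'-\beta)T_j}y(T_j)\big]=\Phi_\ell^{\,j}\,y(0),\qquad
\Phi_\ell=\sum_kw_k\Big(I-\frac\delta\ell(H_k-\beta'I)\Big)^{-\ell}.
\]
As $\ell\to\infty$, $\Phi_\ell\to e^{-\beta'\delta}\Phi$. Fix $\ell$ so that $\Phi_\ell$ has spectral radius greater than one, and choose $y(0)$ so that $\Phi_\ell^{\,j}y(0)$ is unbounded. The $T_j$ are jump times of a chain whose jump rate is $\ell/\delta$, and $y$ is continuous and adapted. The compensation formula therefore gives
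\[
\sum_{j\ge1}\|\Phi_\ell^{\,j}y(0)\|\le\frac\ell\delta\int_0^\infty e^{-(\beta'-\beta)t}\,\E\|y(t)\|\,dt .
\]
The left-hand side is infinite, so $\E\|y(t)\|^2$ cannot be bounded.\hfill$\square$

\section{Conclusion}

Pinning by fast Markovian switching does not require a Lipschitz condition on QUAD nodes. For any inner coupling matrix, uniform exponential stability under fast switching is decided by the averaged network. When $G\Gamma$ is symmetric positive semidefinite, the explicit condition (\ref{cond}) gives switching rates of order $\kappa$ on directed graphs and of order $\sqrt\kappa$ on balanced graphs, and the examples attain both orders. The balanced example concerns mean square stability and uses a chain that depends on $\kappa$. The optimal order for a fixed chain on balanced graphs, outside case (iii) of Corollary \ref{rates}, is not determined here.

\end{document}
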